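\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\imb}{\operatorname{imb}}

\title{From Vocabularies to Languages:\\ Two Thresholds for Universal In-Context Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

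\begin{document}
\maketitle

\begin{abstract}
With a suitable positional encoding, a frozen single-layer Transformer has the universal approximation property (UAP) when its context is an arbitrary word over a finite vocabulary. We ask what happens when the context must belong to a prescribed \emph{language}, such as the words that pass a filter or the reorderings of given demonstrations. For bounded random positional encodings and entire non-polynomial activations, including the exponential and GELU, we prove that \emph{every} language with $\exp(n^{1/2+\epsilon})$ balanced label sequences of length $n$ almost surely gives the UAP. No other structure is needed, and no null token. The exponent $1/2$ is optimal. For the exponential activation without a null token, we also find the size of the smallest universal languages: $\exp((\log n)^{d_x})$ words of length $n$ can suffice, where $d_x$ is the key dimension, while $\exp((\log n)^{d_x-\epsilon})$ words never do. The main tool is a random subset sum theorem in which the hypercube is replaced by an arbitrary large subset.
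\end{abstract}

\section{Introduction}

A Transformer with frozen weights computes different functions in different contexts. One measure of this flexibility is the universal approximation property (UAP): every continuous function of the query can be approximated by choosing the context. When context tokens are arbitrary real vectors, a single attention layer has this property \cite{petrov,hsulai}. Ma, Xu and Cai \cite{mxc} studied tokens from a finite set, a setting they named vocabulary in-context learning (VICL). They proved that one layer then lacks the UAP without positional encoding, and regains it when the encoded tokens form a sufficiently dense set.

Their construction chooses the token at each position freely. It waits for a position with a useful encoding, writes a label there, and fills the other positions with a null label. Actual contexts are seldom this free. They may have to follow a grammar, pass a filter, or list a given collection of demonstrations. In other words, they belong to a \emph{language}. Which languages retain the UAP?

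A general language permits no local changes. In an error-correcting code, for example, altering one token forces a constant fraction of the others to change, so an approximation cannot be assembled term by term. We show that this does not matter for a typical positional encoding. Once the labels are balanced, it is enough that the language has many words.

\subsection{Contributions}

We use the model of \cite{mxc}, with a positional encoding whose entries are independent, bounded and random. The weights and the language are fixed first. The encoding is then drawn once and serves for all target functions.
\begin{enumerate}
\item For every entire non-polynomial activation, any language with $\exp(n^\gamma)$ label sequences of length $n$ and imbalance at most $n^\beta$ is almost surely universal, provided $\gamma>\beta\ge1/2$ (Theorem~\ref{thm:main}). The conclusion can fail whenever $\gamma<\beta$ (Corollary~\ref{cor:sharp}).
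\item Consequently, for centered labels, the UAP survives every filter that accepts a fraction $\exp(-n^{0.99})$ of the words. It can also be obtained by only reordering balanced demonstrations (Corollary~\ref{cor:filter}).
\item For the exponential activation without a null token, the smallest universal languages have $\exp((\log n)^{d_x+o(1)})$ words of length $n$ (Theorems~\ref{thm:non} and~\ref{thm:small}).
\end{enumerate}
For the exponential activation, two tokens that differ only in a label $\pm1$, and languages $\cL$ whose words have label sum at most $n^{1/2+o(1)}$ in absolute value, the results read as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
$\log\#\{\text{words of length } n \text{ in }\cL\}$ & UAP, almost surely\\
\midrule
at most $(\log n)^{d_x-\epsilon}$ & for no language\\
between $(\log n)^{d_x}$ and $n^{1/2-\epsilon}$ & for some languages and not for others\\
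at least $n^{1/2+\epsilon}$ & for every language\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Related Works}

\paragraph{Universality of prompting.}
Petrov et al.\ \cite{petrov} and Nakada et al.\ \cite{nakada} construct Transformers that are universal under prompting. Hsu and Lai \cite{hsulai} show that a softmax layer with random weights suffices for soft prompts. For discrete prompts, Qiu et al.\ \cite{qiu} prove Turing completeness with chain of thought, and Yu et al.\ \cite{yu} prove limitations of prompts of polynomial length. In the positive results, the format of the prompt is chosen to suit the proof.

\paragraph{Vocabulary in-context learning.}
The closest work is \cite{mxc}. Its main construction uses unrestricted words over the labels $1,-1,\sqrt2,0$, with no positional encoding on the labels. Here two labels suffice, the labels may be encoded too, and the language is arbitrary. In exchange we assume a random encoding and an entire activation, whereas \cite{mxc} covers every dense encoding and more activations. Neither assumption can simply be dropped (Remark~\ref{rmk:sure} and Proposition~\ref{prop:relu}). Approximation by networks with one-bit weights is studied in \cite{gunturk}.

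\paragraph{Restricted contexts.}
Language models are sensitive to the order of their demonstrations \cite{lu}, and filtering has been proposed as a defense against adversarial prompts \cite{jain}. We know of no earlier approximation theorem for contexts from an arbitrary prescribed language.

\paragraph{Random signed sums.}
Signed sums and subset sums of random vectors approximate targets very accurately when all coefficient patterns are allowed \cite{lueker,costello,tmr,becchetti}. For signs in an arbitrary subset of the hypercube, lower bounds appear in \cite{chasapis}. The positive results nearest to ours come from the Ising perceptron. There, following Talagrand, one estimates how much of an arbitrary exponentially large set survives one more random constraint \cite{xu,ns}. Those constraints act at scale $\sqrt n$. We need accuracy $1/n$, in a growing number of dimensions, for sets of subexponential size. Our construction of small languages uses the Fourier method of \cite{klp,hr}.

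\subsection{Outline}
Section~\ref{sec:2} fixes the model. Section~\ref{sec:3} treats languages that are too small for the UAP, and Section~\ref{sec:4} treats those that achieve it. Section~\ref{sec:5} concludes. Complete proofs are in the Appendix.

\section{Background Materials}\label{sec:2}

\subsection{Notations}

\paragraph{Vocabulary and language.}
Let $d_x\ge2$ and $d=d_x-1$. Outputs are scalar, except in Appendix~\ref{app:ext}. A vocabulary is a finite set $\cV\subset\R^{d_x}\times\R$. A word $w\in\cV^n$ has tokens $w_j=(v_j,y_j)$, input sequence $X=(v_1,\dots,v_n)$ and label sequence $Y=(y_1,\dots,y_n)$. A language $\cL$ is any set of words, and $\cL_n=\cL\cap\cV^n$.

\paragraph{Transformers.}
The positional encoding $\cP^{(j)}=(p_j,q_j)\in\R^{d_x}\times\R$ is added to the $j$-th token. A query $x\in\R^d$ enters at position $n+1$ as $(\tilde x,0)$, where $\tilde x=(x,1)$. Under Assumption~1 of \cite{mxc}, the single-layer Transformer with element-wise activation $\sigma$ outputs
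\begin{equation}\label{eq:T}
\T^\sigma_w(x)=q_{n+1}+U\sum_{j=1}^n(y_j+q_j)\,\sigma\big((v_j+p_j)^\top A(\tilde x+p_{n+1})\big).
\end{equation}
Here $U\ne0$ and the non-singular matrix $A\in\R^{d_x\times d_x}$, written $B^\top C$ in \cite{mxc}, are arbitrary and fixed. We set
\[
\cT^\sigma_{\cL,\cP}=\{\T^\sigma_w: w\in\cL\}.
\]
Our proofs apply equally if the query is not encoded, that is, if $\cP^{(n+1)}$ is replaced by $0$ in \eqref{eq:T}.

\paragraph{Positional encoding.}
The following is assumed throughout.
\begin{assumption}\label{ass}
The $p_j$ are i.i.d.\ and bounded, with a density that is bounded below by a positive constant on some ball. The $q_j$ are i.i.d., bounded, centered, and independent of the $p_j$.
\end{assumption}
Uniform and truncated normal tables qualify, at any scale. So does $q_j=0$, the choice made in \cite{mxc}. We say that there is a \emph{null token} if $q_j=0$ almost surely and some token has label $0$.

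\paragraph{Imbalance and size.}
The imbalance of a word is
\[
\imb(w)=\max_{v}\Big|\sum_{j:\,v_j=v}y_j\Big|.
\]
It controls the mean attention output
\[
\overline{\T}{}^\sigma_w(x)=U\sum_{j=1}^n y_j\,\E_p\,\sigma\big((v_j+p)^\top A(\tilde x+p_{n+1})\big),
\]
where $p$ is an independent copy of $p_1$. This mean does not depend on the order of the tokens.

A set $\cW\subset\cV^n$ is \emph{separated} if its words have pairwise distinct label sequences and, in the case $\Var q_1=0$, a common input sequence. Define
\[
H_n(\cL,\beta)=\log\max\big\{\#\cW:\ \cW\subset\cL_n\text{ is separated, and }\imb(w)\le n^\beta\text{ for all }w\in\cW\big\}.
\]
For $\beta=\infty$ the imbalance is unrestricted. If all tokens have the same input part, $H_n(\cL,\beta)$ is just the logarithm of the number of words in $\cL_n$ with imbalance at most $n^\beta$.

\subsection{Universal Approximation Property}

A family of functions on $\R^d$ has the UAP if it is dense in $C(\cK)$, under the uniform norm $\|\cdot\|_\cK$, for every compact $\cK\subset\R^d$.

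We often replace $\cP^{(n+1)}$ by a fixed value $(p_*,q_*)$, and call it \emph{regular} if the last coordinate of $p_*$ is not $-1$. A point $z\in\R^{d_x}$ then defines a neuron through
\begin{equation}\label{eq:neuron}
z^\top A(\tilde x+p_*)=\omega(z)\cdot x+b(z),
\end{equation}
where $\omega(z)$ consists of the first $d$ coordinates of $A^\top z$. For a compactly supported signed measure $\mu$ on $\R^{d_x}$, write
\[
\mathrm N_\mu(x)=\int\sigma\big(\omega(z)\cdot x+b(z)\big)\,d\mu(z).
\]
Then $\T^\sigma_w=q_*+U\mathrm N_{\mu_w}$, where $\mu_w=\sum_j(y_j+q_j)\delta_{v_j+p_j}$. This is the correspondence between attention and feed-forward networks used in \cite{mxc}.

\begin{lemma}\label{lem:red}
Let $\sigma$ be continuous and non-polynomial.
\begin{enumerate}
\item[(a)] If $(p_*,q_*)$ is regular, then $z\mapsto(\omega(z),b(z))$ is a linear bijection. For any compact $\cK$, $f\in C(\cK)$ and $\varepsilon>0$, there is a finitely supported signed measure $\zeta$ with $\|q_*+U\mathrm N_\zeta-f\|_\cK<\varepsilon/2$.
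\item[(b)] Suppose that, along a fixed infinite set of lengths $n$,
\begin{equation}\label{eq:goal}
\PP\big(\exists w\in\cL_n:\ \|\T_w^\sigma-f\|_\cK<\varepsilon\ \big|\ \cP^{(n+1)}=(p_*,q_*)\big)\to1
\end{equation}
for all $\cK,f,\varepsilon$ and all regular $(p_*,q_*)$. Then $\cT^\sigma_{\cL,\cP}$ almost surely has the UAP.
\end{enumerate}
\end{lemma}

\subsection{Polynomials and Random Matrices}

We write $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive constants independent of $n$ and of the word. The letter $\Lambda\ge1$ denotes a deterministic quantity of size $n^{o(1)}$, chosen large enough in each proof. It arises from the next lemma with $r=o(\log n)$.

\begin{lemma}\label{lem:poly}
Fix two balls $B_0,B_1$ in a Euclidean space. There is a constant $C$ such that every polynomial $h(z)=\sum_{|\alpha|\le r}u_\alpha z^\alpha$ with $r\ge1$ satisfies
\[
\|h\|_{C^2(B_1)}\le C^r|u|,\qquad \|h\|_{L^2(B_0)}\ge C^{-r}|u|,\qquad \|\nabla h\|_{L^2(B_0)}\ge C^{-r}\,|(u_\alpha)_{\alpha\ne0}|.
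\]
\end{lemma}

\begin{lemma}[Matrix Chernoff bound \cite{tropp}]\label{lem:chernoff}
Let $\Gamma$ be a finite sum of independent positive semidefinite $k\times k$ random matrices, each of norm at most $R$. If $\E\Gamma\succeq aI$ with $a>0$, then $\Gamma\succeq (a/2)I$ with probability at least $1-k\,e^{-a/(8R)}$.
\end{lemma}

\section{The Non-Universal Approximation Property of Small Languages}\label{sec:3}

Without a null token, every position adds noise to the output. A context can approximate a bounded target only if this noise cancels at all queries at once. For a fixed word, that is very unlikely.

\begin{lemma}\label{lem:smallball}
Suppose there is no null token, and let $\cK=[-1,1]^d$, $0<a<1/2$ and $\kappa<d_x$. For all large $n$ and every $w\in\cV^n$,
\[
\PP\big(\|\T^{\exp}_w\|_\cK\le n^a\big)\le\exp\big(-(\log n)^\kappa\big).
\]
\end{lemma}

A small output has nearly $(\log n)^{d}$ Taylor coefficients far below their natural size $\sqrt n$, and each costs a power of $n$ in probability. This explains the exponent $d+1=d_x$. A union bound now gives the following.

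\begin{theorem}\label{thm:non}
Suppose there is no null token, and let $0<a<1/2$ and $\kappa<d_x$. Assume that for all large $n$ the set $\cL_n$ is covered by at most $\exp((\log n)^\kappa)$ Hamming balls of radius $n^a$ in $\cV^n$. Then almost surely
\[
\inf_{w\in\cL_n}\|\T^{\exp}_w\|_{[-1,1]^d}\to\infty,
\]
and $\cT^{\exp}_{\cL,\cP}$ does not have the UAP.
\end{theorem}

In particular, no language of polynomial growth is universal. Some much larger languages also fail.

\begin{corollary}\label{cor:sharp}
Let $\cV=\{(v,1),(v,-1)\}$, $1/2\le\beta\le1$ and $0<\gamma<\beta$. There is a language with $H_n(\cL,\beta)\ge n^\gamma$ for all large $n$ such that $\cT^{\exp}_{\cL,\cP}$ almost surely does not have the UAP.
\end{corollary}

\section{The Universal Approximation Property of Large Languages}\label{sec:4}

We call $\sigma:\R\to\R$ \emph{entire} if it is the sum of an everywhere convergent power series. Examples are $\exp$, $\sin$, $\operatorname{erf}$ and GELU. Our main result says that the examples of Corollary~\ref{cor:sharp} are, in exponent, the largest possible.

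\begin{theorem}\label{thm:main}
Let $\sigma$ be entire and non-polynomial, and let $\cL$ be any language over any finite vocabulary.
\begin{enumerate}
\item[(a)] If $1/2\le\beta<\gamma\le1$ and $H_n(\cL,\beta)\ge n^\gamma$ for infinitely many $n$, then $\cT^\sigma_{\cL,\cP}$ almost surely has the UAP. More precisely, \eqref{eq:goal} holds along these $n$.
\item[(b)] If $1/2<\gamma\le1$ and $H_n(\cL,\infty)\ge n^\gamma$ for infinitely many $n$, then the family $\{\T^\sigma_w-\overline{\T}{}^\sigma_w:w\in\cL\}$ almost surely has the UAP.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:pos}, and we describe the idea here. On a bounded interval, an entire activation is within $n^{-2}$ of a polynomial of degree $o(\log n)$. It therefore suffices to find a word $w$ for which a polylogarithmic number of moments of $\mu_w$ nearly match those of a given network.

We split off a small Gaussian part of the encoding and reveal it in about $n^\beta\log n$ rounds. During this process we keep a set of surviving words whose conditional expected moments almost coincide. Most pairs of survivors differ in many positions, so the next round moves them apart, and some move toward the target. We keep the best cluster that is not too small. Each round costs a factor $\exp(n^{o(1)})$ in the number of survivors. Since $\gamma>\beta$, enough words remain until the whole encoding is revealed. No word is ever modified, which is why the language needs no structure.

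\begin{corollary}\label{cor:filter}
Let $\sigma$ be entire and non-polynomial. In each of the following cases, $\cT^\sigma_{\cL,\cP}$ almost surely has the UAP.
\begin{enumerate}
\item[(a)] \emph{Filters.} The vocabulary is $\cV_x\times\cV_y$, where $\cV_y$ has at least two labels and its labels sum to zero. For some $0<a<1$ and infinitely many $n$, we have $\#\cL_n\ge e^{-n^a}\#\cV^n$.
\item[(b)] \emph{Reorderings.} Let $1/2\le\beta<\gamma<1$. For infinitely many $n$, the set $\cL_n$ contains all reorderings of a word of imbalance at most $n^\beta$ in which two tokens $(v,y)\ne(v,y')$ each occur at least $n^\gamma$ times.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rmk:sure}
No single encoding serves all the languages in Corollary~\ref{cor:filter}(a). Fix $\cP$ and two disjoint open balls in $C(\cK)$. One of them contains the outputs of at most half of $\cV^n$ for infinitely many $n$. Rejecting all words with outputs in that ball destroys the UAP. It is therefore essential that the language is chosen without knowledge of the encoding.
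\end{remark}

A well-chosen language can be far smaller than Theorem~\ref{thm:main} requires. The next result matches Theorem~\ref{thm:non}.

\begin{theorem}\label{thm:small}
Let $\cV=\{(v,1),(v,-1)\}$. There is a language $\cL$ with $\#\cL_n\le\exp((\log n)^{d_x})$, whose words have imbalance at most $n^{1/2+o(1)}$, such that $\cT^{\exp}_{\cL,\cP}$ almost surely has the UAP.
\end{theorem}

\section{Conclusion}\label{sec:5}

With a random positional encoding, the universality of VICL does not depend on free choice of tokens. Any balanced language with $\exp(n^{1/2+\epsilon})$ separated words is universal. For the exponential activation without a null token, universality first becomes possible at about $\exp((\log n)^{d_x})$ words. Appendix~\ref{app:ext} extends the first result to vector outputs and, after rescaling, to softmax attention.

Both thresholds are sharp in their exponents, and we have not determined the lower-order factors. The results are asymptotic and give no efficient method for finding the context. The selection argument uses independent randomness at each position, so it does not cover sinusoidal or rotary encodings. For ReLU, Proposition~\ref{prop:relu} shows that no exponent below $2/3$ can replace $1/2$. The correct statement for that activation remains open.

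\appendix

\section{Table of Notations}

\begin{center}
\begin{tabular}{c|l}
\toprule
Notation & Meaning\\
\midrule
$d_x$, $d=d_x-1$ & Dimensions of keys and queries.\\
$\cV$, $\cL$, $\cL_n$ & Vocabulary, language, and words of length $n$ in the language.\\
$(v_j,y_j)$, $(p_j,q_j)$ & Token and positional encoding at position $j$.\\
$(p_*,q_*)$ & A fixed value of the encoding of the query.\\
$\T^\sigma_w$, $\overline{\T}{}^\sigma_w$ & Output for the context $w$, and mean attention output.\\
$\omega(z)$, $b(z)$, $\mathrm N_\mu$ & Weight and bias of a neuron, and network of a measure.\\
$\imb(w)$, $H_n(\cL,\beta)$ & Imbalance of a word, and logarithmic size of a language.\\
$\Lambda$ & A deterministic quantity of size $n^{o(1)}$.\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs for Section~\ref{sec:2}}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
(a) Write $A^\top z=(\omega,t)$ and $p_*=(p',p'')$, with $t,p''\in\R$. Then $b=\omega\cdot p'+t(1+p'')$. The map is bijective because $A$ is non-singular and $p''\ne-1$. By \cite{leshno}, for continuous non-polynomial $\sigma$, the functions $\sigma(\omega\cdot x+b)$ span a dense subspace of $C(\cK)$. Apply this to $(f-q_*)/U$.

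(b) The variable $\cP^{(n+1)}$ is almost surely regular and independent of the earlier encodings, and its law does not depend on $n$. By dominated convergence, \eqref{eq:goal} also holds without conditioning. So for each $\cK,f,\varepsilon$, almost surely some $w\in\cL$ has $\|\T^\sigma_w-f\|_\cK<\varepsilon$. Intersect these events over cubes with integer vertices, polynomials with rational coefficients, and rational $\varepsilon>0$. The Stone--Weierstrass theorem gives the UAP.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
The upper bound follows by estimating each monomial. For the second bound, take a cube inside $B_0$ and expand $h$ in the orthonormal tensor Legendre polynomials of that cube. There are polynomially many of degree at most $r$. By Rodrigues' formula, their monomial coefficients are at most $C^r$. Hence $|u|\le C^r\|h\|_{L^2(B_0)}$ after enlarging $C$. For the third bound, apply the second to each partial derivative. The squared norms of their coefficient vectors add up to $\sum_\alpha u_\alpha^2\sum_i\alpha_i^2\ge\sum_{\alpha\ne0}u_\alpha^2$.
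\end{proof}

\section{Proofs for Section~\ref{sec:3}}

\subsection{Proof of Lemma~\ref{lem:smallball}}

\begin{proof}
Condition on $\cP^{(n+1)}=(p_*,q_*)$. All estimates will be uniform over its bounded support. Put $\omega_j=\omega(v_j+p_j)$, $b_j=b(v_j+p_j)$, and
\[
F(x)=\frac{\T^{\exp}_w(x)-q_*}{U}=\sum_j(y_j+q_j)e^{b_j}e^{\omega_j\cdot x}.
\]
Let $r=\lfloor\log n/(\log\log n)^2\rfloor$ and $k=\binom{r+d}{d}$. The vector $S=(\partial^\alpha F(0))_{|\alpha|\le r}$ is the sum of the independent vectors
\[
\xi_j=(y_j+q_j)e^{b_j}(\omega_j^\alpha)_{|\alpha|\le r}\in\R^k.
\]

The Taylor polynomial of $F$ of degree $R=\lceil\log n\rceil$ differs from $F$ on $\cK$ by at most $nC^R/R!\le1$. A polynomial $P$ of degree at most $R$ satisfies Markov's inequality $\|\partial_iP\|_\cK\le R^2\|P\|_\cK$. Therefore $|S|\le\sqrt k\,R^{2r}(\|F\|_\cK+1)$, and $\sqrt k\,R^{2r}=n^{o(1)}$. Fix $a'\in(a,1/2)$. It suffices to bound $\PP(|S|\le n^{a'})$.

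Some token occurs at least $n/\#\cV$ times in $w$. The corresponding $\xi_j$ are copies of one vector $\xi$. Since there is no null token, $\E(y_j+q_j)^2\ge c$. The map $\omega$ is onto and does not depend on $p_*$, so the law of $\omega_j$ dominates a multiple of Lebesgue measure on a fixed ball. Also $b_j$ is bounded. Lemma~\ref{lem:poly} gives $|\xi|\le\Lambda$ and $\E\xi\xi^\top\succeq\Lambda^{-2}I$.

Let $E$ be a $(k-1)$-dimensional subspace orthogonal to $\E\xi$, and let $\xi'$ be an independent copy of $\xi$. For $\theta\in E$ with $|\theta|\le1/(2\Lambda)$, the bound $\cos t\le1-t^2/4$ on $[-1,1]$ gives
\[
|\E e^{i\langle\theta,\xi\rangle}|^2=\E\cos\langle\theta,\xi-\xi'\rangle\le1-\frac{|\theta|^2}{2\Lambda^2}.
\]
Now let $\theta$ be centered Gaussian on $E$ with covariance $n^{-2a'}I$, and let $\Pi$ be the projection onto $E$. Then
\begin{align*}
e^{-1/2}\,\PP(|S|\le n^{a'})&\le\E e^{-|\Pi S|^2/(2n^{2a'})}\le\E_\theta\big|\E_\xi e^{i\langle\theta,\xi\rangle}\big|^{n/\#\cV}\\
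&\le\Big(1+\frac{n^{1-2a'}}{2\Lambda^2\#\cV}\Big)^{-(k-1)/2}+\PP\Big(|\theta|>\frac1{2\Lambda}\Big)\\
&\le e^{-ck\log n}+e^{-n^{2a'-o(1)}}.
\end{align*}
Since $k\log n=(\log n)^{d_x-o(1)}$, the lemma follows.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:non} and Corollary~\ref{cor:sharp}}

\begin{proof}[Proof of Theorem~\ref{thm:non}]
Apply Lemma~\ref{lem:smallball} to the centers of the balls, with exponents $a_1\in(a,1/2)$ and $\kappa_1\in(\max(\kappa,1),d_x)$. The series $\sum_n\exp((\log n)^\kappa-(\log n)^{\kappa_1})$ converges. So almost surely, for large $n$, every center has an output of norm greater than $n^{a_1}$. Changing one token changes the output by $O(1)$. Every $w\in\cL_n$ therefore has an output of norm at least $n^{a_1}-Cn^a\to\infty$. Each ball in $C([-1,1]^d)$ thus contains only finitely many outputs, which rules out density.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
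Let $m=\lceil2n^\gamma\rceil$. For large $n$, fix a prefix of length $n-m$ with label sum $n^\beta/2+O(1)$, and let $\cL_n$ consist of its $2^m\ge e^{n^\gamma}$ completions. They all have imbalance at most $n^\beta$. If $\beta=1/2$, Theorem~\ref{thm:non} applies with one ball.

Let $\beta>1/2$. Given $\cP^{(n+1)}$, the prefix contributes to $\T^{\exp}_w(0)/U$ a sum of bounded independent terms with total mean at least $cn^\beta$. By Hoeffding's inequality, this sum is below $cn^\beta/2$ with probability at most $\exp(-c'n^{2\beta-1})$, which is summable. The remaining terms contribute $O(n^\gamma)$. So almost surely $\inf_{w\in\cL_n}|\T^{\exp}_w(0)|\to\infty$, and the UAP fails as before.
\end{proof}

\section{A Selection Lemma}

The following lemma chooses, from many martingales, one that ends close to the origin. It assumes only that most pairs of them move apart at each step.

\begin{lemma}\label{lem:select}
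Let $\cW$ be a nonempty finite set, $N\ge1$, $0<\rho\le1/2$, and $\ell_t=(1-\rho)^t$. Let $s,S,D,V>0$ and $0<\eta<1$ satisfy $4\eta D^2\le S^2\rho\ell_N$. For each $w\in\cW$, let $(G_t(w))_{t=0}^N$ be a martingale in $\R^k$ for a common filtration $(\cF_t)$, with $|G_t(w)|\le D$ and $\E|G_0(w)|^2\le V$. Write $\Delta_t=G_{t+1}-G_t$. Suppose that for each $t<N$ there is an event $\Omega_t\in\cF_t$ such that the following hold.
\begin{enumerate}
\item[(i)] $\E[|\Delta_t(w)|^2\mid\cF_t]\le S^2\rho\ell_t$ for every $w$.
\item[(ii)] For every $\cF_t$-measurable unit vector $u$, on $\Omega_t$ we have
\[
\E\big[\,|\langle u,\Delta_t(w)-\Delta_t(w')\rangle|\ \big|\ \cF_t\big]\ge s\sqrt{\rho\ell_t}
\]
for all but a fraction $\frac12(\eta/5)^{2(k+1)N}$ of the pairs $(w,w')\in\cW^2$.
\end{enumerate}
Then there is an $\cF_N$-measurable $w^*\in\cW$ such that
\begin{equation}\label{eq:select}
\PP\Big(|G_N(w^*)|^2>\frac{s^2\ell_N}{4\rho}\Big)\le\frac{4\rho\,(V+7S^2\rho N)}{s^2}+\PP\Big(\bigcup_{t<N}\Omega_t^c\Big).
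\end{equation}
\end{lemma}

\begin{proof}
Partition the ball of radius $D$ into at most $(5/\eta)^k$ Borel cells of diameter at most $\eta D$. Start from $\cW_{-1}=\cW$. At time $t$, call a cell \emph{heavy} if it contains $G_t(w)$ for at least a fraction $(\eta/5)^{k+1}$ of the $w\in\cW_{t-1}$. The other cells together account for a fraction at most $\eta$.

Among the $w\in\cW_{t-1}$ in heavy cells, let $w^*_t$ minimize $|G_t(w)|$, breaking ties by a fixed order. Put $e_t=G_t(w^*_t)$, and let $\cW_t$ consist of the $w\in\cW_{t-1}$ with $G_t(w)$ in the cell of $e_t$. These objects are $\cF_t$-measurable, and
\begin{gather}
\#\cW_t\ge(\eta/5)^{(k+1)(t+1)}\,\#\cW,\label{eq:mass}\\
|e_t|^2\le\operatorname*{avg}_{w,w'\in\cW_{t-1}}\min\big(|G_t(w)|^2,|G_t(w')|^2\big)+2\eta D^2.\label{eq:min}
\end{gather}
For \eqref{eq:min}, note that the minimum is at least $|e_t|^2$ whenever both words lie in heavy cells.

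For $w\in\cW_t$, the vector $G_{t+1}(w)$ has norm at most $D$ and lies within $\eta D$ of $e_t+\Delta_t(w)$. Hence $|G_{t+1}(w)|^2\le|e_t+\Delta_t(w)|^2+2\eta D^2$. Abbreviate $\Delta=\Delta_t(w)$ and $\Delta'=\Delta_t(w')$. The identity $2\min(a,b)=a+b-|a-b|$ gives
\[
\min\big(|e_t+\Delta|^2,|e_t+\Delta'|^2\big)\le|e_t|^2+\langle e_t,\Delta+\Delta'\rangle-|\langle e_t,\Delta-\Delta'\rangle|+|\Delta|^2+|\Delta'|^2.
\]
Take $u$ in the direction of $e_t$, or any unit vector if $e_t=0$. By \eqref{eq:mass}, on $\Omega_t$ at least half of the pairs in $\cW_t^2$ satisfy the inequality in (ii). Using \eqref{eq:min} at time $t+1$, the martingale property and (i), we obtain on $\Omega_t$
\begin{equation}\label{eq:drift}
\E[|e_{t+1}|^2\mid\cF_t]\le|e_t|^2-\tfrac12s\sqrt{\rho\ell_t}\,|e_t|+3S^2\rho\ell_t.
\end{equation}

Put $R_t=|e_t|^2/\ell_t$ and $R^*=s^2/(4\rho)$. If $R_t\le R^*$, then $\frac12s\sqrt{\rho R_t}\ge\rho R_t$. Dividing \eqref{eq:drift} by $\ell_{t+1}=(1-\rho)\ell_t$ therefore gives
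\[
\E[R_{t+1}\mid\cF_t]\le R_t+6S^2\rho\qquad\text{on }\Omega_t\cap\{R_t\le R^*\}.
\]
Let $t_*$ be the first $t<N$ at which $R_t>R^*$ or $\Omega_t$ fails, and let $t_*=N$ if there is none. By \eqref{eq:min}, $\E R_0\le V+S^2\rho$. Thus $\E R_{t_*}\le V+7S^2\rho N$. If $R_{t_*}\le R^*$ and all $\Omega_t$ occur, then $t_*=N$ and $R_N\le R^*$. Markov's inequality proves \eqref{eq:select} with $w^*=w^*_N$.
\end{proof}

\section{Proofs for Section~\ref{sec:4}}\label{app:pos}

\subsection{Matching Moments Within an Arbitrary Set of Words}

Fix a finitely supported signed measure $\lambda$ on $\R^{d_x}$ and degrees $1\le r=r_n=o(\log n)$. Define
\[
\mathbf m(z)=\Big(z^\alpha-\int (z')^\alpha\,d\lambda(z')\Big)_{1\le|\alpha|\le r}\in\R^k,\qquad
M(w)=\int\mathbf m\,d\mu_w=\sum_{j=1}^n(y_j+q_j)\,\mathbf m(v_j+p_j).
\]
Here $k\le(r+1)^{d_x}=n^{o(1)}$.

\begin{proposition}\label{prop:moment}
Let $1/2\le\beta<\gamma\le1$. For $n$ in an infinite set, let $\cW\subset\cV^n$ be separated with $\#\cW\ge e^{n^\gamma}$. Let $M^\circ(w)\in\R^k$ be deterministic vectors with $\max_{w\in\cW}|\E M(w)-M^\circ(w)|\le n^{\beta+o(1)}$. Then, with probability tending to one, some $w\in\cW$ satisfies $|M(w)-M^\circ(w)|\le1/n$.
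\end{proposition}

\begin{proof}
Let $\nu$ be the law of $p_1$. Choose a smooth compactly supported function $\chi$ equal to $1$ near the support of $\nu$. For a token $(v,y)$ and a word $w$, put
\[
\phi_{(v,y)}(p,q)=\chi(p)\,(y+q)\,\mathbf m(v+p),\qquad G(w)=\sum_j\phi_{w_j}(p_j,q_j)-M^\circ(w).
\]
Almost surely $G(w)=M(w)-M^\circ(w)$. By Lemma~\ref{lem:poly}, each $\phi_{(v,y)}$ and its first two derivatives in $p$ are bounded by $\Lambda$, for all $p$ and all $q$ in the support of $q_1$. In particular, $|G(w)|\le n^2$ for large $n$, whatever the values of the $p_j$. We use the parameters
\[
\tau=n^{-(\gamma-\beta)/4},\quad m=\lfloor n^\gamma/\log^2n\rfloor,\quad\rho=n^{-\beta},\quad N=\lceil10\rho^{-1}\log n\rceil,\quad D=n^2,\quad\eta=n^{-16}.
\]
With $\ell_t=(1-\rho)^t$, we have $n^{-10-o(1)}\le\ell_N\le n^{-10}$.

\paragraph{Step (1): Extracting a Gaussian component.}
Choose a ball $B_0$ such that the density of $\nu$ is at least $c_0>0$ on the concentric double $2B_0$. Put $\pi_0=c_0\operatorname{vol}(B_0)<1$. Let $\nu_\tau$ be the uniform law on $B_0$ convolved with $N(0,\tau^2I)$. Its density is at most $1/\operatorname{vol}(B_0)$, so $\nu-\pi_0\nu_\tau|_{2B_0}$ is a nonnegative measure. Let $\nu'$ be its normalization.

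The total variation distance between $\nu$ and $\pi_0\nu_\tau+(1-\pi_0)\nu'$ is at most $\nu_\tau((2B_0)^c)\le Ce^{-c/\tau^2}$. Replacing $\nu$ by this mixture at all $n$ positions changes every probability, and $\E G(w)$, by $o(1)$. We may therefore assume that
\[
p_j=\bar p_j+\epsilon_j\tau g_j(1).
\]
Here $\epsilon_j$ is Bernoulli with mean $\pi_0$. The point $\bar p_j$ is uniform on $B_0$ if $\epsilon_j=1$, and has law $\nu'$ otherwise. The $g_j$ are standard Brownian motions in $\R^{d_x}$. All the pairs $(\epsilon_j,\bar p_j)$, the $q_j$ and the $g_j$ are independent. Revealing Gaussian disorder along a Brownian motion is a familiar device in spin glass theory \cite{cn}.

Let $\cF_t$ be generated by all $\epsilon_j,\bar p_j,q_j$ and by the paths $g_j$ up to time $1-\ell_t$. Set $G_t(w)=\E[G(w)\mid\cF_t]$. By independence and $\beta\ge1/2$,
\[
\E|G_0(w)|^2\le|\E G(w)|^2+n\Lambda^2\le V
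\]
for some $V=n^{2\beta+o(1)}$ independent of $w$.

\paragraph{Step (2): Most pairs of words are nondegenerate.}
For $w,w'\in\cW$, consider the Jacobian matrices
\[
J_j=\epsilon_j\,\partial_p(\phi_{w_j}-\phi_{w'_j})(\bar p_j,q_j)\in\R^{k\times d_x},\qquad\|J_j\|\le2\Lambda.
\]
Suppose $w_j=(v,y)$ and $w_j'=(v',y')$ with $y\ne y'$. For a unit vector $u$ and $p\in B_0$, put $h=\langle u,\mathbf m\rangle$, $h_1=\nabla h(v+p)$ and $h_2=\nabla h(v'+p)$. Then
\begin{equation}\label{eq:contrast}
\E_q\big|(y+q)h_1-(y'+q)h_2\big|^2=|yh_1-y'h_2|^2+\Var(q_1)\,|h_1-h_2|^2\ge c|h_1|^2.
\end{equation}
If $\Var q_1>0$, the inequality follows from $(y-y')h_1=(yh_1-y'h_2)-y'(h_1-h_2)$. If $\Var q_1=0$, separation gives $v=v'$ and so $h_1=h_2$. Integrating over $B_0$ and applying Lemma~\ref{lem:poly}, we get $\E J_jJ_j^\top\succeq\Lambda^{-2}I$.

Call $(w,w')$ \emph{good} if the labels differ in at least $m$ positions and the set $\mathcal I$ of the first $m$ such positions satisfies
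\begin{equation}\label{eq:good}
\sum_{j\in\mathcal I}J_jJ_j^\top\succeq\frac{m}{2\Lambda^2}I.
\end{equation}
Label sequences in $\cW$ are distinct. So the fraction of pairs whose labels differ in fewer than $m$ positions is at most $(1+n\#\cV)^m/\#\cW\le e^{-n^\gamma/2}$. For any other pair, Lemma~\ref{lem:chernoff} shows that \eqref{eq:good} fails with probability at most $k\exp(-m/(32\Lambda^4))$.

The expected fraction of pairs that are not good is thus at most $\exp(-n^{\gamma-o(1)})$. On the other hand, $\frac12(\eta/5)^{2(k+1)N}=\exp(-n^{\beta+o(1)})$. Let $\Omega\in\cF_0$ be the event that the fraction is at most this last number. Markov's inequality gives $\PP(\Omega)\to1$. Define
\[
\Omega_t=\Omega\cap\Big\{\max_{j\le n}|g_j(1-\ell_t)|\le\log n\Big\}.
\]
Gaussian tail bounds give $\PP(\bigcup_{t<N}\Omega_t^c)\le\PP(\Omega^c)+CnNe^{-c\log^2n}\to0$.

\paragraph{Step (3): Estimating the increments.}
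Condition on $\cF_t$ throughout this step, and put $\delta=\tau\sqrt{\rho\ell_t}$. The next increment of $g_j$ is $\sqrt{\rho\ell_t}\,\xi_j$, with independent standard Gaussian vectors $\xi_j$. The increment $\Delta_t(w)$ is a sum over $j$ of centered functions of $\xi_j$, each with Lipschitz constant at most $\Lambda\delta$. Hence
\[
\E|\Delta_t(w)|^2\le Cn\Lambda^2\delta^2\le n\rho\ell_t.
\]
This is condition (i) of Lemma~\ref{lem:select} with $S^2=n$.

Now suppose that $\Omega_t$ occurs and that $(w,w')$ is good. For a unit vector $u$, write $\langle u,\Delta_t(w)-\Delta_t(w')\rangle=\sum_jZ_j(\xi_j)$, where each $Z_j$ is centered and $2\Lambda\delta$-Lipschitz. Bessel's inequality and Gaussian integration by parts give
\[
(\E Z_j^2)^{1/2}\ge|\E\,\xi_jZ_j|=|\E\nabla Z_j|=\delta\,\epsilon_j\,\big|\E\,\nabla_p\langle u,\phi_{w_j}-\phi_{w_j'}\rangle(p_j,q_j)\big|.
\]
On $\Omega_t$ we have $\E|p_j-\bar p_j|\le\tau(\log n+\sqrt{d_x})$. By the bound on second derivatives, the right side is at least $\delta(|J_j^\top u|-C\Lambda\tau\log n)$. Put $Z=\sum_{j\in\mathcal I}Z_j$. The triangle inequality in $\ell^2(\mathcal I)$ and \eqref{eq:good} yield, for large $n$,
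\[
(\E Z^2)^{1/2}\ge\delta\sqrt m\,\Big(\frac1{\sqrt2\,\Lambda}-C\Lambda\tau\log n\Big)\ge\frac{\delta\sqrt m}{2\Lambda}.
\]
The Lipschitz bound gives $\E Z_j^4\le C(\Lambda\delta)^4$, and so $\E Z^4\le Cm^2(\Lambda\delta)^4$. The terms outside $\mathcal I$ are centered and independent of $Z$. By the inequalities of Jensen and H\"older,
\[
\E\Big|\sum_jZ_j\Big|\ge\E|Z|\ge\frac{(\E Z^2)^{3/2}}{(\E Z^4)^{1/2}}\ge c\Lambda^{-5}\delta\sqrt m.
\]
This is condition (ii) with $s=c\Lambda^{-5}\tau\sqrt m$. Note that $s^2=n^{(\gamma+\beta)/2-o(1)}\le n$.

\paragraph{Step (4): Selecting the word.}
We have $4\eta D^2=4n^{-12}\le S^2\rho\ell_N$, so Lemma~\ref{lem:select} applies. The first term on the right of \eqref{eq:select} is
\[
n^{-\beta}\cdot n^{2\beta}\cdot n^{-(\gamma+\beta)/2}\cdot n^{o(1)}=n^{-(\gamma-\beta)/2+o(1)}\to0.
\]
With probability tending to one, therefore, $|G_N(w^*)|^2\le s^2\ell_N/(4\rho)\le n^{-8}$. The word $w^*$ is $\cF_N$-measurable, and the remaining Brownian time is $\ell_N$. The Lipschitz estimate of Step (3) gives $\E|G(w^*)-G_N(w^*)|^2\le n\ell_N\le n^{-9}$. Hence $|G(w^*)|\le1/n$ with probability tending to one.
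\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:filter}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\cK,f,\varepsilon$ and a regular $(p_*,q_*)$, and take $\zeta$ from Lemma~\ref{lem:red}(a).

The total mass of $\mu_w$ may be the same for all available words, so we cannot expect to match it. We absorb it with a measure whose network vanishes. Choose $b_1,b_2$ with $\sigma(b_1)\ne\sigma(b_2)$, and points $z_i$ with $\omega(z_i)=0$ and $b(z_i)=b_i$. Then
\[
\lambda=\frac{\sigma(b_2)\,\delta_{z_1}-\sigma(b_1)\,\delta_{z_2}}{\sigma(b_2)-\sigma(b_1)}
\]
has total mass one and satisfies $\mathrm N_\lambda=0$.

Fix a ball containing the supports of $\zeta$, $\lambda$ and all possible $\mu_w$. Let $R$ bound the absolute value of \eqref{eq:neuron} for $z$ in this ball and $x\in\cK$. Write $\sigma(t)=\sum_i\sigma_it^i$, and let $r\ge1$ be the least integer with
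\begin{equation}\label{eq:tail}
\sum_{i>r}|\sigma_i|R^i\le n^{-2}.
\end{equation}
Since $\sigma$ is entire, this tail is at most $C_Le^{-Lr}$ for every $L>0$. Hence $r=o(\log n)$.

In case (a), put $\zeta_w=\zeta$. In case (b), put $\zeta_w=\zeta+\E\mu_w$ and $\beta=1/2$. Let $M^\circ(w)=\int\mathbf m\,d\zeta_w$, and let $\cW\subset\cL_n$ be the separated set given by the hypothesis. Lemma~\ref{lem:poly} gives $|\int\mathbf m\,d\zeta|\le\Lambda$. In case (a) we also have
\[
|\E M(w)|=\Big|\sum_v\Big(\sum_{j:\,v_j=v}y_j\Big)\E\,\mathbf m(v+p_1)\Big|\le n^{\beta+o(1)}.
\]
So Proposition~\ref{prop:moment} applies in both cases. With probability tending to one, it provides $w\in\cL_n$ with $|M(w)-M^\circ(w)|\le1/n$.

For this word, consider
\[
\mu=\mu_w-\zeta_w-\big((\mu_w-\zeta_w)(\R^{d_x})\big)\,\lambda.
\]
This measure has total mass zero and total variation $O(n)$. Its moments of orders $1,\dots,r$ are the coordinates of $M(w)-M^\circ(w)$. The multinomial theorem and \eqref{eq:tail} give, uniformly for $x\in\cK$,
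\[
|\mathrm N_{\mu_w}(x)-\mathrm N_{\zeta_w}(x)|=|\mathrm N_\mu(x)|\le\frac1n\sum_{i=1}^r|\sigma_i|\,\|A(\tilde x+p_*)\|_1^i+O(n)\,n^{-2}=O(1/n).
\]
In case (a), this proves \eqref{eq:goal}, and Lemma~\ref{lem:red}(b) gives the UAP. In case (b), we have $U\mathrm N_{\E\mu_w}=\overline{\T}{}^\sigma_w$. Thus \eqref{eq:goal} holds for $\T^\sigma_w-\overline{\T}{}^\sigma_w$, and the proof of Lemma~\ref{lem:red}(b) applies unchanged.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:filter}]
(a) By averaging, for some input sequence $X$, at least a fraction $e^{-n^a}$ of the label sequences give words in $\cL_n$. Choose $(1+a)/2<\beta<\gamma<1$. By Hoeffding's inequality, the fraction of label sequences with imbalance greater than $n^\beta$ is at most $C\exp(-cn^{2\beta-1})=o(e^{-n^a})$. Hence $H_n(\cL,\beta)\ge n\log2-n^a-1\ge n^\gamma$ for infinitely many $n$.

(b) Permute only the occurrences of the two given tokens. This preserves the input sequence and the imbalance. With $m=\lceil n^\gamma\rceil$ and $n$ large, it produces at least $\binom{2m}m\ge e^{n^\gamma}$ label sequences.

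In both cases Theorem~\ref{thm:main}(a) applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:small}}

\begin{proof}
We show that successful words are not too rare, and then sample the language at random.

Fix $\cK,f,\varepsilon$, a regular $(p_*,q_*)$, and $\zeta$ from Lemma~\ref{lem:red}(a). The pairs $(\omega_j,b_j)=(\omega(v+p_j),b(v+p_j))$ are i.i.d.\ and bounded, with a density bounded below on a box. Choose $r=o(\log n)$ so that $e^{\omega\cdot x}$ is within $n^{-2}$ of its Taylor polynomial of degree $r$ on $\cK$, for all $\omega$ arising from the $\omega_j$ or from $\zeta$. Put
\[
k=\binom{r+d}d,\qquad\xi_j=e^{b_j}(\omega_j^\alpha)_{|\alpha|\le r},\qquad\xi^\circ=\int e^{b(z)}\big(\omega(z)^\alpha\big)_{|\alpha|\le r}\,d\zeta(z).
\]
Lemma~\ref{lem:poly} gives $|\xi_j|,|\xi^\circ|\le\Lambda$ and $\E\xi_j\xi_j^\top\succeq\Lambda^{-2}I$. Define
\[
\mathcal G=\Big\{y\in\{\pm1\}^n:\ \Big|\sum_j(y_j+q_j)\xi_j-\xi^\circ\Big|\le1/n\Big\}.
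\]
By Taylor expansion, a word with labels in $\mathcal G$ satisfies $\|\mathrm N_{\mu_w}-\mathrm N_\zeta\|_\cK=O(1/n)$. For large $n$ it therefore satisfies $\|\T^{\exp}_w-f\|_\cK<\varepsilon$. We claim that, with probability tending to one,
\begin{equation}\label{eq:count}
2^{-n}\#\mathcal G\ge n^{-11k}.
\end{equation}

\paragraph{Step (1): Centering the sum.}
By Lemma~\ref{lem:chernoff}, $\Gamma=\sum_j\xi_j\xi_j^\top\succeq nI/(2\Lambda^2)$ with probability tending to one. On this event, put $e=\xi^\circ-\sum_jq_j\xi_j$ and $t_j=\xi_j^\top\Gamma^{-1}e$. Then $\sum_jt_j\xi_j=e$, and
\[
\E\Big[\sum_jt_j^2\ \Big|\ p_1,\dots,p_n\Big]=(\xi^\circ)^\top\Gamma^{-1}\xi^\circ+k\Var q_1=O(k).
\]
So with probability tending to one, $\sum_jt_j^2=e^\top\Gamma^{-1}e\le k\log n$. In that case
\[
t_j^2\le(\xi_j^\top\Gamma^{-1}\xi_j)(e^\top\Gamma^{-1}e)\le n^{-1+o(1)}\le1/4.
\]
Let $\mathbb Q$ be the law of independent signs $y_j$ with means $t_j$, and put $S=\sum_j(y_j-t_j)\xi_j$. Then $\mathcal G=\{|S|\le1/n\}$.

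\paragraph{Step (2): A local estimate.}
Let $\varphi(\theta)=\E_{\mathbb Q}e^{i\langle\theta,S\rangle}$, and let $\theta\sim N(0,n^4I_k)$. Then
\begin{equation}\label{eq:fourier}
\mathbb Q(\mathcal G)+e^{-n^2/2}\ge\E_{\mathbb Q}e^{-n^4|S|^2/2}=\E_\theta\operatorname{Re}\varphi(\theta).
\end{equation}
For $|\theta|\le n^{-2/5}$, expanding each factor gives
\[
\varphi(\theta)=\exp\Big(-\tfrac12\sum_j(1-t_j^2)\langle\theta,\xi_j\rangle^2+O(\Lambda^3n^{-1/5})\Big).
\]
Thus $\operatorname{Re}\varphi\ge0$ in this region, and $\operatorname{Re}\varphi\ge1/2$ for $|\theta|\le1/n$. The region contributes at least $\frac12\PP(|\theta|\le1/n)\ge n^{-4k}$ to \eqref{eq:fourier}.

For every $\theta$, the $j$-th factor of $\varphi$ has squared modulus $1-(1-t_j^2)\sin^2\langle\theta,\xi_j\rangle$. Hence
\[
|\varphi(\theta)|\le\Phi(\theta):=\prod_j\big(1-\tfrac38\sin^2\langle\theta,\xi_j\rangle\big).
\]
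Let $|\theta|>n^{-2/5}$. Write $\langle\theta,\xi_j\rangle=|\theta|\,e^{b_j}h(\omega_j)$, where the polynomial $h$ has a unit coefficient vector. On any fixed nondegenerate interval, $\int\sin^2(ae^b)\,db\ge c\min(1,a^2)$ for all $a\in\R$, as the substitution $b\mapsto e^b$ shows. Integrate over the box where the density is bounded below. There $n^{-4/5}h^2\le1$, so Lemma~\ref{lem:poly} gives
\[
\E\sin^2\langle\theta,\xi_j\rangle\ge c\int\min\big(1,|\theta|^2h(\omega)^2\big)\,d\omega\ge c\,n^{-4/5}\Lambda^{-2}.
\]
By independence, the mean of $\Phi(\theta)$ over the encoding is at most $\exp(-n^{1/5-o(1)})$, uniformly in such $\theta$. By Fubini's theorem and Markov's inequality, with probability tending to one this region contributes at most $\exp(-n^{1/6})$ in absolute value. Thus \eqref{eq:fourier} gives $\mathbb Q(\mathcal G)\ge n^{-5k}$.

The density of $\mathbb Q$ with respect to uniform signs is $\prod_j(1+t_jy_j)$. Its second moment is $\prod_j(1+t_j^2)\le n^k$. By Cauchy--Schwarz, $\mathbb Q(\mathcal G)^2\le n^k\,2^{-n}\#\mathcal G$, which proves \eqref{eq:count}.

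\paragraph{Step (3): Sampling the language.}
Let $\cL_n$ consist of $\lfloor\exp((\log n)^{d_x})\rfloor$ uniform words, drawn independently of each other and of $\cP$. Since $k\log n=o((\log n)^{d_x})$, estimate \eqref{eq:count} shows that $\cL_n$ meets $\mathcal G$ with probability tending to one. The proof of Lemma~\ref{lem:red}(b) then gives the UAP for almost every pair $(\cL,\cP)$. By Fubini's theorem, almost every $\cL$ has the UAP for almost every $\cP$.

Finally, by Hoeffding's inequality, a union bound and the Borel--Cantelli lemma, almost surely all words of $\cL_n$ have imbalance at most $\sqrt n(\log n)^{d_x}$ for large $n$. Any $\cL$ with both properties proves the theorem.
\end{proof}

\section{Other Outputs and Activations}\label{app:ext}

\subsection{Vector Outputs}

Theorem~\ref{thm:main} extends to labels in $\R^{d_y}$ and a non-singular matrix $U$, provided the words vary in every output direction. Replace the separated set of size $e^{n^\gamma}$ by a nonempty set $\cW\subset\cL_n$ with the following two properties.
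\begin{enumerate}
\item For each nonzero $e\in\R^{d_y}$, no sequence $e^\top Y$ is shared by more than a fraction $\exp(-n^\gamma)$ of $\cW$.
\item Either $q_1$ has non-singular covariance, or all words in $\cW$ have the same input sequence.
\end{enumerate}
Use the features $(y+q)\otimes\mathbf m(v+p)$. Only Step (2) of Proposition~\ref{prop:moment} needs a new argument.

For a pair of words, consider the token pairs that occur in at least $m$ positions. Suppose their label differences do not span $\R^{d_y}$. Then, for one of finitely many vectors $e\ne0$ depending only on $\cV$, the sequences $e^\top Y$ and $e^\top Y'$ differ in fewer than $m(\#\cV)^2$ positions. This happens for a fraction at most $\exp(-n^\gamma/2)$ of the pairs.

Otherwise, choose $d_y$ of these token pairs with spanning differences, and let $\mathcal I$ contain $m$ positions for each. View $u$ as a matrix with $d_y$ rows. The computation \eqref{eq:contrast} and Lemma~\ref{lem:poly} give $\E|J_j^\top u|^2\ge C^{-r}|(y_j-y'_j)^\top u|^2$. Summing gives $\E\sum_{j\in\mathcal I}J_jJ_j^\top\succeq m\Lambda^{-2}I$, and the rest of the proof is unchanged.

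\subsection{Softmax Attention}

In the softmax model of \cite{mxc}, we have $\T^{\operatorname{softmax}}_w-q_{n+1}=(\T^{\exp}_w-q_{n+1})/Z_w$, where
\[
Z_w(x)=\sum_{j=1}^ne^{(v_j+p_j)^\top A(\tilde x+p_{n+1})}+e^{(\tilde x+p_{n+1})^\top A(\tilde x+p_{n+1})}.
\]
These outputs are uniformly bounded, so they cannot have the UAP without rescaling.

\begin{corollary}
Let $\cL$ satisfy the hypothesis of Theorem~\ref{thm:main}(a). Almost surely, the functions $n(\T^{\operatorname{softmax}}_w-q_{n+1})$, for $w\in\cL_n$ and $n\ge1$, have the UAP. In particular, if $q_j=0$, then for any two disjoint compact sets some $w\in\cL$ makes $\T^{\operatorname{softmax}}_w$ positive on the first and negative on the second.
\end{corollary}

\begin{proof}
Restrict each separated set to words with the same token counts. This loses a polynomial factor, which we absorb by decreasing $\gamma$ slightly. Pass to a subsequence along which the token frequencies converge, and fix a regular $(p_*,q_*)$. The summands of $Z_w$ are uniformly bounded and Lipschitz on $\cK$, but they depend on the word selected. We control them by matching a second block of moments, as follows.

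If $\Var q_1=0$, or more generally if the words share their input sequence, no second block is needed, because $Z_w$ is the same for all words. By the law of large numbers, $Z_w/n$ converges uniformly in probability to a positive continuous function $\bar Z$. Apply \eqref{eq:goal} with $\sigma=\exp$ and target $q_*+f\bar Z$.

In general, the second block is needed only to accuracy $o(n)$, and a union bound supplies it. Decrease $\gamma$ so that $\gamma<1$, and keep only $\lceil e^{n^\gamma}\rceil$ words. For fixed $x$ and $\delta>0$, Hoeffding's inequality gives $\PP(|Z_w(x)-\E Z_w(x)|>\delta n)\le2e^{-c\delta^2n}$. A union bound over these words and a finite net of $\cK$ shows that $\max_w\|Z_w/n-\bar Z\|_\cK\to0$ in probability. The same target $q_*+f\bar Z$ therefore works, and we conclude as in Lemma~\ref{lem:red}(b).
\end{proof}

\subsection{ReLU Has a Different Threshold}

\begin{proposition}\label{prop:relu}
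Let $d_x=2$, $A=I$, $U=1$, $\cV=\{(0,1),(0,-1)\}$ and $q_j=0$, and let $p_j$ be uniform on $[-\frac12,\frac12]^2$. For every $\gamma\in(1/2,2/3)$ there is a language with $H_n(\cL,1/2)\ge n^\gamma$ for all large $n$ such that $\cT^{\operatorname{ReLU}}_{\cL,\cP}$ almost surely does not have the UAP.
\end{proposition}

\begin{proof}
Let $\cL_n$ consist of an alternating prefix of even length, followed by $2n^\gamma+O(1)$ free labels. Counting suffixes with label sum $0$ or $1$ gives $H_n(\cL,1/2)\ge n^\gamma$. Choose $a\in(2\gamma-1,1/3)$, and put $h=1/\lceil n^a\rceil$. Consider the seminorm
\[
\Psi(g)=\sum_{|i|<1/h}\big|g(ih+h)-2g(ih)+g(ih-h)\big|\le\frac8h\,\|g\|_{[-1,1]}.
\]

Condition on $p_{n+1}$. The $j$-th neuron has its kink at $\chi_j=-b_j/\omega_j$. Its second difference at $ih$ is $|\omega_j|\,(h-|ih-\chi_j|)_+$, so its seminorm is at most $h$. Uniformly in $p_{n+1}$, the density of $\chi_j$ is bounded above. Given $|\omega_j|\in[1/12,1/6]$, it is also bounded below on $[-1,1]$. Each such second difference therefore has variance of order $h^3$ and fourth moment $O(h^5)$.

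Let $F$ be the contribution of the prefix. Its second differences are centered, with variance of order $nh^3$ and fourth moment $O(n^2h^6)$. By H\"older's inequality their mean absolute values are at least $c\sqrt{nh^3}$. Hence $\E\Psi(F)\ge c\sqrt{nh}$. Changing one $p_j$ changes $\Psi(F)$ by at most $2h$. The bounded differences inequality gives $\Psi(F)\ge\frac c2\sqrt{nh}$, except with probability at most $e^{-c'/h}$. These probabilities are summable in $n$.

The suffix has seminorm $O(n^\gamma h)=o(\sqrt{nh})$. So almost surely, for large $n$ and all $w\in\cL_n$,
\[
\|\T^{\operatorname{ReLU}}_w\|_{[-1,1]}\ge c\sqrt{nh^3}\to\infty.
\]
The UAP fails as in Theorem~\ref{thm:non}.
\end{proof}

\end{document}
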